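# Nearly matching complexity bounds for proximal fixed points below the convexification threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be the sum of a Lipschitz $\rho$-weakly convex function and a closed proper convex function on $\mathbb R^n$. Bundle methods based on convexification approach fixed points of the proximal mapping of $F$ with a prox-parameter $R>\rho$. We study the cost of the stronger guarantee with $0<R<\rho$. Let $\kappa=\rho/R$, and let $\Delta$ bound the initial objective gap. For $n\ge2$ and known $\rho$ and $\Delta$, a deterministic method finds a point with proximal gap at most $\epsilon$ by solving $O(n^{9/2}\kappa^{n/2}\Delta/\epsilon)$ convex subproblems. Conversely, for $n\ge50$ and $\Delta/\epsilon\ge Cn^4\kappa^5/(1-\kappa^{-1})$, every randomized method needs $\Omega((1-\kappa^{-1})n^{-4}\kappa^{(n-11)/2}\Delta/\epsilon)$ oracle calls, even if each call solves a convexified subproblem exactly. Thus, in this range, the exponential base is exactly $\sqrt\kappa$, and the exponential cost is multiplied by $\Delta/\epsilon$. We also determine the base for smooth functions with a given upper curvature bound.

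**Keywords:** Bundle method; Convexification; Proximal mapping; Oracle complexity; Lower bound

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$

where $f$ is Lipschitz, $f+\frac\rho2\|\cdot\|^2$ is convex, and $h$ is closed, proper and convex. We call a point $x$ *$(R,\epsilon)$-fixed* if

$$F(x)\le F(w)+\frac R2\|w-x\|^2+\epsilon\qquad\text{for all }w\in\mathbb R^n.\tag{2}$$

Tang, Lv and Jian [1] treat problems of this type by combining Kiwiel's alternating linearization bundle method [2] with the convexification technique of Hare and Sagastizábal [3, 4]. Their convergence theorem is stated in terms of stationarity, but its proof gives (2) at the limit points, with $\epsilon=0$ and $R=\bar\eta+\bar\mu$. Here $\bar\mu>0$, and the convexification parameter $\bar\eta$ is assumed to reach the convexity threshold of $f$. Hence $R$ always exceeds that threshold. We ask how far $R$ can be lowered, and at what cost. Three examples show what is at stake.

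*Example* 1 (Stationarity) If $R\ge\rho$ and $\epsilon=0$, then (2) holds exactly at the stationary points of $F$.

*Example* 2 (Global optimality) If $R=0$, then (2) says that $x$ is a global $\epsilon$-minimizer.

*Example* 3 (Quadratic growth) Suppose that $F\ge\min F+\frac\gamma2\operatorname{dist}^2(\cdot,\arg\min F)$ and $R<\gamma$. Taking for $w$ a nearest minimizer in (2) gives $F(x)-\min F\le\epsilon/(1-R/\gamma)$. The regularized Ferrier function tested in [1] has this growth with $\gamma=1$. Already for $n=1$ it has the nonoptimal stationary point $x=1$.

Optimality conditions that become stronger with the stepsize were studied for forward–backward mappings by Beck and Eldar [5] and Themelis et al. [6]. Above the threshold, dimension-free complexity bounds are known for subgradient and bundle methods [7–9]. Li and Pan [10] and Liu and Wu [11] proved matching lower bounds for weakly convex stationarity, following Carmon et al. [12] in the smooth case. Their dimensions grow with the required accuracy. Lower bounds in fixed dimension use hidden paths, an idea that goes back to Aldous [13]; see [14–16] and the recent papers [17, 18], the last of which nests random paths recursively. These bounds concern stationarity and do not describe the cost of lowering $R$.

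For $R<\rho$, a proximal step is itself a nonconvex global problem. The hidden-well argument of Nemirovsky and Yudin [19] suggests some exponential cost, as do the spherical-cap bounds of Brieden et al. [20] for radii of convex bodies. On the algorithmic side, the closest work is the run-and-inspect method of Chen, Sun and Yin [21]. It samples a net around the current point, with a mesh that shrinks with the accuracy. Its bound therefore contains a power of $1/\epsilon$ that grows with $n$.

Write $\kappa=\rho/R>1$ and $\theta=1-1/\kappa$. We prove that the number of convexified subproblems needed to find an $(R,\epsilon)$-fixed point lies between

$$c\,\theta n^{-4}\kappa^{(n-11)/2}\,\frac\Delta\epsilon\qquad\text{and}\qquad C\,n^{9/2}\kappa^{n/2}\,\frac\Delta\epsilon .\tag{3}$$

The upper bound holds for $n\ge2$ and is attained by a deterministic method that knows $\rho$ and $\Delta$. The lower bound holds for randomized methods when $n\ge50$ and $\Delta/\epsilon\ge Cn^4\kappa^5/\theta$. With the subgradient and proximal oracles of [1], the upper bound grows by a factor $n$ times a logarithm. The lower bound persists for those oracles if Lipschitz constants up to $3\sqrt{\rho\Delta}$ are allowed.

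The main difficulty is the product form of the lower bound. A single hidden well forces one exponential search. We force an arbitrarily long sequence of such searches in a fixed dimension, without weakening the exponential base. To our knowledge, neither bound in (3) has appeared in the literature.

Section 2 fixes the oracle models. Section 3 gives the method, Section 4 proves the lower bound, and Section 5 treats smooth functions. The norm is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $\mathbb B_r=\mathbb B(0,r)$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Preliminaries

We use the following notions; see [22] for background.

– For $\mu>0$, the *Moreau envelope* of $F$ is
$$e_\mu F(x):=\inf_w\Bigl\{F(w)+\frac\mu2\|w-x\|^2\Bigr\},$$
and $p_\mu F(x)$ is the set of minimizers. We put $e_\infty F:=F$. Condition (2) says that the *proximal gap* $F(x)-e_RF(x)$ is at most $\epsilon$.

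– The *splitting oracle* supplies the information used in [1]. One call returns either $f(x)$ and a subgradient of $f$ at $x$, or the point $p_\mu h(x)$ and the value of $h$ there, for a chosen $\mu>0$.

– The *proximal oracle* receives $x$ and $\mu\in[\rho,\infty]$. It returns $e_\mu F(x)$ and $p_\mu F(x)$ if $\mu<\infty$, and $F(x)$ and $\partial F(x)$ if $\mu=\infty$.

For finite $\mu\ge\rho$, the function $\varphi=F+\frac\mu2\|\cdot\|^2$ is closed and convex. Moreover, $\varphi^*(\mu x)=\frac\mu2\|x\|^2-e_\mu F(x)$ and $p_\mu F(x)=\partial\varphi^*(\mu x)$. Hence, for every $\mu\in[\rho,\infty]$, *the answer of the proximal oracle is determined by the values of $e_\mu F$ near $x$*.

An algorithm chooses its queries and output by measurable rules from the previous answers and, possibly, a random seed. Only oracle calls are counted.

**Assumption 1** The function $f:\mathbb R^n\to\mathbb R$ is $G$-Lipschitz, $f+\frac\rho2\|\cdot\|^2$ is convex, $h$ is closed, proper and convex, and $F(x^0)-\inf F\le\Delta$. The algorithm is given $x^0$, $F(x^0)$ and the positive numbers $G,\rho,\Delta$.

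**Lemma 1** ([23]) *For $0<\gamma<1$, the unit ball of $\mathbb R^n$ can be covered by at most $Cn^{5/2}\gamma^{-n}$ balls of radius $\gamma$.*

Rogers proves this for $n\ge9$. For smaller $n$ it follows from the volumetric bound $(3/\gamma)^n$.

**Lemma 2** ([24, Theorem 2.1]) *Let $\Psi$ be a finite convex function on $\mathbb R^n$ and $X$ a convex body. After $m$ evaluations of $\Psi$ and a subgradient, the center of gravity method returns $x\in X$ with*
$$\Psi(x)-\min_X\Psi\le(1-1/e)^{m/n}\bigl(\max_X\Psi-\min_X\Psi\bigr).$$

**Lemma 3** *Let $n\ge2$ and let $u$ be uniform on the unit sphere. For all $y\in\mathbb R^n$ and $r>0$,*
$$\mathbb P\bigl(\|y-\lambda u\|\le r\text{ for some }\lambda\ge1\bigr)\le r^{n-1}.$$
*In particular, $\mathbb P(\|y-Lu\|\le r)\le(r/L)^{n-1}$ for every $L>0$.*

*Proof* We may assume $r<1$. The event forces $y\ne0$, and the angle between $u$ and $y$ is then at most $\arcsin r$. The substitution $\sin\phi=r\sin\psi$ satisfies $d\phi\le r\,d\psi$. Therefore
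$$\int_0^{\arcsin r}\sin^{n-2}\phi\,d\phi\le r^{n-1}\int_0^{\pi/2}\sin^{n-2}\psi\,d\psi,$$
which bounds the measure of the cap as required. □

## 3 A covering method

### 3.1 Motivation

Suppose that $w$ violates (2), and let $D=F(x)-F(w)$. Then $w$ lies within distance $\sqrt{2D/R}$ of $x$. On the other hand, $e_\rho F(y)<F(x)$ whenever $\|y-w\|<\sqrt{2D/\rho}$. For any such $y$, the convex subproblem

$$\min_z\Bigl\{f(z)+h(z)+\frac\rho2\|z-y\|^2\Bigr\}\tag{4}$$

gives descent from $x$. The ratio of the two radii is $\sqrt\kappa$, whatever the value of $D$. We therefore inspect a net, as in [21], but use its points as prox-centers and adapt the mesh to $D$.

### 3.2 Solving the subproblem

**Lemma 4** *Under Assumption 1, a point $z$ that solves (4) to accuracy $\delta>0$, together with $F(z)$, can be found with $O(n\log(2+G^2/(\rho\delta)))$ calls to the splitting oracle.*

*Proof* Let $\bar x=p_\rho h(y)$ and $s=\rho(y-\bar x)\in\partial h(\bar x)$. Up to a constant, the objective of (4) is $\varphi+\tilde h$, where
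$$\varphi=f+\frac\rho2\|\cdot-\bar x\|^2,\qquad\tilde h=h-h(\bar x)-\langle s,\cdot-\bar x\rangle\ge0 .$$
Comparison with $\bar x$ shows that its minimizers lie in $X=\mathbb B(\bar x,2G/\rho)$. On $X$ the convex function $\varphi$ is $3G$-Lipschitz.

Put $\mu=9G^2/\delta$ and $\Psi=\varphi+e_\mu\tilde h$. Since $p_\mu\tilde h(x)=p_\mu h(x+s/\mu)$, two calls give the value and a subgradient of $\Psi$. Since $0\le e_\mu\tilde h\le\frac\mu2\|\cdot-\bar x\|^2$, the oscillation of $\Psi$ on $X$ is at most $12G^2/\rho+18G^4/(\rho^2\delta)$. By Lemma 2, the stated number of calls gives $x\in X$ with $\Psi(x)\le\min(\varphi+\tilde h)+\delta/2$.

The mapping $p_\mu\tilde h$ is nonexpansive and fixes $\bar x$, so $z=p_\mu\tilde h(x)$ lies in $X$. Finally,
$$\varphi(z)+\tilde h(z)\le\Psi(x)+3G\|z-x\|-\frac\mu2\|z-x\|^2\le\Psi(x)+\frac\delta2 .\qquad\square$$

### 3.3 The algorithm

**Algorithm 1**

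*Step* 0. (*Initialization*). Put $\gamma^2=\frac{n-1}{(n+1)\kappa}$. Let $U$ be the set of centers of a covering from Lemma 1. Define $D_j=\epsilon(1+1/n)^j$ and $r_j=\sqrt{2D_{j+1}/R}$. Set $k=j=0$.

*Step* 1. (*Stopping test*). If $D_j>\Delta$, return $x^k$.

*Step* 2. (*Trial points*). For each $u\in U$, solve (4) with $y=x^k+r_ju$ to accuracy $\epsilon/(2n)$. Let $z$ be a resulting point with the smallest value of $F$.

*Step* 3. (*Descent test*). If $F(z)\le F(x^k)-D_j/(2n)$, set $x^{k+1}=z$, increase $k$ by one and reset $j=0$. Otherwise increase $j$ by one. Go to Step 1.

**Theorem 1** *Let Assumption 1 hold, and let $n\ge2$, $0<R\le\rho$ and $\epsilon>0$. Algorithm 1 returns an $(R,\epsilon)$-fixed point after at most $Cn^{9/2}\kappa^{n/2}\Delta/\epsilon$ subproblems. Each takes one call to the proximal oracle, or $O(n\log(2+nG^2/(\rho\epsilon)))$ calls to the splitting oracle.*

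*Proof* Suppose that $w$ violates (2) at $x^k$. Then $D=F(x^k)-F(w)$ lies in $(\epsilon,\Delta]$. Choose $j$ with $D_j\le D<D_{j+1}$. Then $\|w-x^k\|\le r_j$, so some center $y$ used at index $j$ satisfies $\|y-w\|\le\gamma r_j$. Consequently,
$$e_\rho F(y)\le F(w)+\frac\rho2\gamma^2r_j^2=F(w)+\Bigl(1-\frac1n\Bigr)D_j\le F(x^k)-\frac{D_j}n .$$
The descent test succeeds at index $j$ or earlier, and $x^k$ is not returned.

Bernoulli's inequality gives $D_j\ge\epsilon(j+1)/n$. A descent at index $j$ thus costs $(j+1)|U|$ subproblems and lowers $F$ by at least $\epsilon(j+1)/(2n^2)$. All descents together cost at most $2n^2|U|\Delta/\epsilon$, and the final unsuccessful sweep costs at most $n|U|\Delta/\epsilon$. Since $((n+1)/(n-1))^{n/2}\le3$, Lemma 1 gives $|U|\le Cn^{5/2}\kappa^{n/2}$. Lemma 4 completes the proof. □

*Remark* 1 Restart the algorithm from its output with tolerances tending to zero. By lower semicontinuity, every accumulation point $\hat x$ of the outputs satisfies $\hat x\in p_RF(\hat x)$. Under Assumption 1, the inequality (2) obtained in [1] is therefore available for every prescribed $R>0$.

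## 4 The lower bound

Until the final rescaling, we take $\rho=1$, $0<R<1$, $\theta=1-R$ and $n\ge50$. We write $q=\frac12\|\cdot\|^2$.

The hard instance contains a descending path with many gaps. Each gap can just be crossed by a proximal step with parameter $R$, and its direction is random. However, weak convexity makes deep parts of the path visible from far away. We counter this with nearly flat *floors*, which reduce the depth of the next part of the path relative to its surroundings. The floors are hidden in turn by random moves on larger scales.

### 4.1 Proximal hulls

Let $V:\mathbb R^n\to\mathbb R$ be lower semicontinuous and bounded below. Its *proximal hull* is $\hat V:=(V+q)^{**}-q$. The following identities are classical [22, 25].

**Lemma 5** *The function $\hat V+q$ is finite and convex, and $e_1\hat V=e_1V\le\hat V\le V$. For $1<\mu\le\infty$,*

$$e_\mu\hat V(x)=\sup_y\Bigl\{e_1V(y)-\frac\mu{\mu-1}\,q(x-y)\Bigr\},\tag{5}$$

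*where the quotient is $1$ if $\mu=\infty$.*

*Proof* We have $(\hat V+q)^*=(V+q)^*=q-e_1V$. This gives $e_1\hat V=e_1V$ and (5) for $\mu=\infty$. Taking $y=x$ shows that $e_1V\le\hat V$, and $\hat V\le V$ holds by definition. For $1<\mu<\infty$, apply Fenchel duality to the finite convex functions $\hat V+q$ and $\mu q(\cdot-x)-q$. It yields
$$e_\mu\hat V(x)=\sup_y\Bigl\{e_1V(y)+\inf_p[\mu q(p-x)-q(p-y)]\Bigr\}.$$
The inner infimum equals $-\frac\mu{\mu-1}q(x-y)$. □

The next lemma bounds the region in which a change of $V$ can be detected.

**Lemma 6** *Let $\psi$ be continuous on a compact set $P$ and equal to $+\infty$ elsewhere, and let $W=\min\{V,\psi\}$. Suppose that, for some $v\in\mathbb R$ and $a,b>0$,*
$$V\le v\ \text{ on }P+\mathbb B_a,\qquad\psi\ge v-\frac{a^2}2,\qquad V\ge v-\frac{b^2}2\ \text{ on }\mathbb R^n .$$
*Then $e_\mu\hat W=e_\mu\hat V$ outside $P+\mathbb B_{a+b}$, for all $\mu\in[1,\infty]$.*

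*Proof* Let $y\notin P+\mathbb B_a$ and $p\in P$. Using the point of $[p,y]$ at distance $a$ from $p$, we obtain
$$e_1V(y)\le v+\tfrac12(\|y-p\|-a)^2\le v-\tfrac12a^2+q(y-p)\le\psi(p)+q(y-p).$$
Hence $e_1W(y)=e_1V(y)$, which settles the case $\mu=1$.

Now let $x\notin P+\mathbb B_{a+b}$. For $y\in P+\mathbb B_a$,
$$e_1W(y)-q(x-y)\le e_1V(y)-q(x-y)<v-\tfrac12b^2\le e_1V(x)=e_1W(x).$$
For both $V$ and $W$, such a point $y$ contributes less to (5) than $y=x$ does. All other terms in the two suprema agree. □

### 4.2 The random instance

*Scales.* Define
$$K_1=\frac{128}{\sqrt R},\qquad K_{j+1}=K_j^{8/7}\quad(j\ge1),\qquad L_j=K_1^{-11}K_{j+1}^{14}\quad(j\ge0).$$
Let $N_0=1$. For $j\ge1$, let $N_j$ be the least power of two that is at least $(K_j/K_1)^{17}$. Then $L_0=K_1^3$, $L_1=K_1^5$, $N_1=1$, and $N_j$ divides $N_{j+1}$. For $j\ge1$, direct substitution gives

$$K_{j+1}\ge2K_j,\qquad L_j=K_j^2L_{j-1},\qquad\frac{L_j}{N_j}\le\frac{K_1}{K_j}L_1,\qquad\sum_{i\ge0}\frac{3L_i}{N_i}\le7L_1,\tag{6}$$

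$$N_{j+1}\le2K_1^{-17}K_j^{136/7}\le K_1^{-17}K_j^{20}\le\frac{L_{j-1}^2}{K_1K_j^2}.\tag{7}$$

We also set
$$\ell=\frac1{n^2L_1},\qquad\sigma=R\ell,\qquad d=\frac R2\Bigl(1+\frac1n\Bigr)^2,\qquad\epsilon_0=\frac{\theta R\ell^2}{32}.$$
Since $\sigma L_1=R/n^2$, we have

$$d+12\sigma L_1\le R.\tag{8}$$

*The path.* Let $u_{j,k}$, for $j\ge0$ and $k\ge1$, be independent uniform unit vectors, and let $u_{j,0}=0$. For integers $t\ge0$, put
$$u_j(t)=u_{j,\lfloor t/N_j\rfloor},\qquad c_t=\sum_{i\ge0}L_iu_i(t),\qquad\bar c_j(t)=\sum_{i>j}L_iu_i(t).$$
These sums are finite, and $c_0=0$. For $t\ge1$, let $\nu(t)=\max\{j:N_j\text{ divides }t\}\ge1$. The vectors $u_j(t)$ with $j\le\nu(t)$ are *drawn at stage $t$*. Let $\mathcal F_s$ be the $\sigma$-field generated by the vectors drawn at stages up to $s$.

Stage $t$ has a polygonal path with vertices
$$z_{t,-1}=c_{t-1}+u_0(t),\qquad z_{t,0}=c_{t-1}+L_0u_0(t),$$
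$$z_{t,j}=\sum_{i\le j}L_iu_i(t)+\bar c_j(t-1)\qquad(1\le j\le\nu(t)).$$
It starts at distance one from $c_{t-1}$ and ends at $c_t$. The segment $S_{t,j}=[z_{t,j-1},z_{t,j}]$ has length at most $3L_j$. For $j\ge1$, it is the translate by $L_{j-1}u_{j-1}(t)$ of a segment that does not depend on $u_{j-1}(t)$.

*Heights and floors.* Set $v_0=0$. Along the path of stage $t$, assign a height that starts at $v_{t-1}-d$ and decreases at rate $\sigma$ per unit length. Let $v_t$ be its final value. The *floor* $C_t$ is the ball $\mathbb B(c_t,5L_{\nu(t)-1})$ with height $v_t+\sigma\|x-c_t\|$. The floor $C_0$ is $\mathbb R^n$ with height $\sigma\|x\|$.

We call the segments and floors *pieces*. They are ordered by stage, and within stage $t\ge1$ as $S_{t,0},\dots,S_{t,\nu(t)},C_t$. Their minimum heights are nonincreasing in this order. The *level* of $S_{t,j}$ is $j$, and that of $C_t$ is $\nu(t)$. Since $L_{i+1}\ge2^{14}L_i$, the formulas for the vertices show that, for $t\ge1$ and $j\ge0$,

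$$c_{t-1}\text{ and all pieces of stage }t\text{ and level at most }j\text{ lie in }\mathbb B(\bar c_j(t-1),2L_j).\tag{9}$$

*The objective.* Fix an integer $T\ge1$. For $0\le t\le T$, let $V_t(x)$ be the least height assigned to $x$ by a piece of stage at most $t$. This function is finite, lower semicontinuous and bounded below. Put $F_t=\hat V_t$. The hard instance is $f=F_T$, $h=0$, $x^0=0$.

**Lemma 7** *For $0\le t\le T$, the function $F_t$ is coercive and $3\sqrt{TR}$-Lipschitz, and $F_t(0)-\inf F_t\le TR$.*

*Proof* There are at most $T/N_i$ segments of level $i$. By (6), the total length is at most $7TL_1$, so $v_T\ge-TR$ by (8). As $F_t(0)\le0$ and $F_t\ge v_T$, the gap bound follows.

All pieces except $C_0$ lie in $\mathbb B_{9TL_1}$. Hence $V_t\ge\sigma\|\cdot\|-TR(1+9/n^2)$. Using Lemma 5 and $e_1(\sigma\|\cdot\|)\ge\sigma\|\cdot\|-\sigma^2/2$, we get
$$\sigma\|x\|-2TR\le F_t(x)\le\sigma\|x\| .$$
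Thus $F_t$ is coercive. For $g\in\partial F_t(x)$, weak convexity gives
$$\tfrac12\|g\|^2\le F_t(x+g)-F_t(x)\le\sigma\|g\|+2TR,$$
and so $\|g\|\le2\sigma+2\sqrt{TR}\le3\sqrt{TR}$. □

**Lemma 8** *If $e_1V_T(x)\le e_RV_T(x)+\epsilon_0$, then $x\in C_T$. In particular, every $(R,\epsilon_0)$-fixed point of $F_T$ lies in $C_T$.*

*Proof* Write $V=V_T$ and choose $p\in p_1V(x)$. For every $w$,
$$V(p)+q(p-x)\le V(w)+Rq(w-x)+\epsilon_0 .$$
Taking $w=p$ gives $\theta q(p-x)\le\epsilon_0$, so $\|p-x\|\le\ell/4$. It follows that

$$V(p)-V(w)\le\frac R2\Bigl(\|w-p\|+\frac\ell4\Bigr)^2+\frac{R\ell^2}{32}\qquad\text{for all }w.\tag{10}$$

The value $V(p)$ is assigned by a piece of some stage $t$. Move from $p$ to $c_t$, radially if this piece is a floor and along the path otherwise. If the route has length $\lambda$, then $V(p)=v_t+\sigma\lambda$.

If $\lambda\ge\ell$, let $w$ be the point reached after length $\ell$. The left side of (10) is at least $\sigma\ell=R\ell^2$, while the right side is at most $\frac{26}{32}R\ell^2$. Hence $\lambda<\ell$.

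If $t<T$, take $w=z_{t+1,-1}$, so that $\|w-p\|\le1+\ell$. The left side of (10) is at least $d$, while the right side is less than $\frac R2(1+2\ell)^2\le d$. Hence $t=T$, and $\|x-c_T\|\le5\ell/4$.

The last assertion follows from $e_1V\le F_T\le V$. □

### 4.3 What a query can reveal

Define the widths
$$\omega_0=\sqrt R\Bigl(1+\frac2n\Bigr),\qquad\omega_j=\frac{\sqrt R\,L_{j-1}}{2K_j}\quad(j\ge1).$$
The *zone* of a piece $P\neq C_0$ of level $j$ is $P+\mathbb B_{\omega_j}$. Let $Z_t$ be the union of the zones of stage $t$.

**Lemma 9** *If $x\notin Z_{s+1}\cup\dots\cup Z_T$, then the proximal oracle gives the same answers at $x$ for $F_s$ and $F_T$.*

*Proof* Add the pieces one at a time. Zones are closed, and answers depend only on the envelopes near the query. It therefore suffices to verify the hypotheses of Lemma 6, with $a+b\le\omega_j$, when a piece $P$ of stage $t$ and level $j$ is added. Let $V$ be the minimum of the preceding height functions.

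Suppose that $j=0$. Then $P\subset\mathbb B(c_{t-1},L_0)$. Because of the floor $C_{t-1}$, we have $V\le v:=v_{t-1}+2\sigma L_0$ on $\mathbb B(c_{t-1},2L_0)$. Also $V\ge v_{t-1}$ everywhere, and the heights on $P$ are at least $v_{t-1}-d-\sigma L_0$. Take $a^2=2d+6\sigma L_0$ and $b^2=4\sigma L_0$. Since $\sigma L_0=R/(nK_1)^2$,
$$a+b\le\sqrt R\Bigl(1+\frac1n+\frac{\sqrt6+2}{nK_1}\Bigr)\le\omega_0\le L_0 .$$
The hypotheses hold.

Suppose that $j\ge1$. Let $\tau$ be the largest multiple of $N_{j+1}$ not exceeding $t-1$. Then $\bar c_j(\tau)=\bar c_j(t-1)$, so (9) gives $P\subset\mathbb B(c_\tau,4L_j)$. The floor $C_\tau$ contains $\mathbb B(c_\tau,5L_j)$, and on this ball $V\le v:=v_\tau+5\sigma L_j$.

Let $v_P$ be the minimum height on $P$. Then $V\ge v_P$ everywhere. All segments after $C_\tau$, up to and including $P$, have level at most $j$ and belong to the next $N_{j+1}$ stages. By (6) and (8),
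$$v-v_P\le5\sigma L_j+N_{j+1}(d+7\sigma L_1)\le N_{j+1}R .$$
Take $a=b=\sqrt{2RN_{j+1}}$. By (7), $a+b\le\omega_j\le L_j$, and again the hypotheses hold. □

**Lemma 10** *Put $\alpha=R^{(n-1)/2}$. If $0\le s<t\le T$ and $y$ is $\mathcal F_s$-measurable, then*
$$\mathbb P(y\in Z_t\mid\mathcal F_s)\le8\alpha\,(t-s)^{-9/4}.$$

*Proof* In each estimate we condition on all vectors except one drawn after stage $s$, and apply Lemma 3.

Using $u_0(t)$, the zone of level $0$ contains $y$ with probability at most $\omega_0^{n-1}\le e^2\alpha$.

Let $1\le j\le\nu(t)$. The zone of $S_{t,j}$ is covered by
$$\Bigl\lceil\frac{3L_j}{2\omega_j}\Bigr\rceil=\Bigl\lceil\frac{3K_j^3}{\sqrt R}\Bigr\rceil\le\frac{K_j^4}2$$
balls of radius $2\omega_j$, centered at equally spaced points of the segment. Using $u_{j-1}(t)$, each contains $y$ with probability at most $(2\omega_j/L_{j-1})^{n-1}=\alpha K_j^{1-n}$. If $j=\nu(t)$, the zone of $C_t$ lies in $\mathbb B(c_t,6L_{j-1})$. Using $u_j(t)$, it contains $y$ with probability at most $(6/K_j^2)^{n-1}\le\alpha K_j^{1-n}$. Summing over the levels gives, for every $m\ge1$,

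$$\mathbb P(y\text{ lies in a zone of stage }t\text{ and level at least }m\mid\mathcal F_s)\le2\alpha K_m^{5-n}.\tag{11}$$

With $m=1$, this proves the claim for $t=s+1$.

For $t>s+1$, choose $m\ge1$ with $N_m\le t-1-s<N_{m+1}$. Then $u_m(t-1)$ was drawn after stage $s$. By (9), all zones of stage $t$ and level less than $m$ lie in $\mathbb B(\bar c_{m-1}(t-1),3L_{m-1})$. Using $u_m(t-1)$, this ball contains $y$ with probability at most $(3/K_m^2)^{n-1}\le\alpha K_m^{1-n}$. Together with (11) and $n\ge50$, the total is at most $3\alpha K_m^{-45}$. Finally, $t-s\le N_{m+1}\le K_m^{20}$ by (7). □

Since $T$ may be arbitrarily large, an algorithm can occasionally discover a later stage by chance. The next lemma shows that such discoveries account for only part of the path.

**Lemma 11** *Run a deterministic algorithm on $F_T$ with the proximal oracle. With probability at least $3/4$, it needs at least $2^{-42}T/\alpha$ calls to query a point of $C_T$.*

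*Proof* Fix an integer $Q\ge1$. Keep a counter, initially $0$, and label each query with the current value of the counter. After a query with label $s<T$, update the counter as follows.

– If the query lies in $Z_t$ for some $t>s$, set the counter to the largest such $t$.

– Otherwise, if it is the $Q$th query with label $s$, set the counter to $s+1$.

A query in $C_T$ brings the counter to $T$.

For $s<T$, consider also the run on $F_s$, with the same counter rule and with $T$ replaced by $s$. Let $Y_s$ consist of the first $Q$ queries with label $s$ in that run, or all of them if there are fewer. The set $Y_s$ is $\mathcal F_s$-measurable.

In the actual run, all queries preceding a query with label $s$ avoid $Z_{s+1}\cup\dots\cup Z_T$, since otherwise the counter would already exceed $s$. By Lemma 9 and induction, the two runs have the same queries and labels up to and including that query. Thus *every actual query with label $s$ belongs to $Y_s$*.

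Let $J_s$ be the largest $k\in\{1,\dots,T-s\}$ such that $Y_s$ meets $Z_{s+k}$, and let $J_s=0$ if there is none. When the counter leaves $s$, it either increases by at most $J_s$, or increases by one after $Q$ queries. Lemma 10 gives

$$\mathbb P(J_s=k)\le8\alpha Qk^{-9/4}\quad(k\ge1),\qquad\mathbb EJ_s\le40\alpha Q.\tag{12}$$

Suppose that the counter reaches $T$ after $M$ queries.

If $\alpha\le1/320$, take $Q=\lfloor1/(320\alpha)\rfloor$. We have $T\le M/Q+\sum_{s<T}J_s$. By (12) and Markov's inequality, the sum is at most $T/2$ with probability at least $3/4$. On that event, $M\ge QT/2\ge T/(1280\alpha)$.

If $\alpha>1/320$, take $Q=1$ and put $J_s'=J_s\mathbf 1_{\{J_s>2^{32}\}}$. We have $T\le2^{32}M+\sum_{s<T}J_s'$. Since $\alpha\le1$,
$$\mathbb EJ_s'\le8\sum_{k>2^{32}}k^{-5/4}\le\frac18 .$$
With probability at least $3/4$, we have $\sum_{s<T}J'_s\le T/2$. On that event, $M\ge2^{-33}T\ge2^{-42}T/\alpha$. □

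### 4.4 The main result

We now return to general $\rho$.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $n\ge50$, $0<R<\rho$, $\kappa=\rho/R$, $\theta=1-1/\kappa$ and $\Delta/\epsilon\ge Cn^4\kappa^5/\theta$. Consider a randomized algorithm that makes at most*
$$c\,\theta n^{-4}\kappa^{(n-11)/2}\,\frac\Delta\epsilon$$
*calls to the proximal and splitting oracles. Then there is an instance satisfying Assumption 1, with $h=0$, $G=3\sqrt{\rho\Delta}$ and $F$ coercive, on which the algorithm returns an $(R,\epsilon)$-fixed point with probability at most $1/4$.*

*Proof* Carry out the construction with the normalized parameter $1/\kappa$ in place of $R$. Then $1/(\kappa\epsilon_0)=2^{75}n^4\kappa^5/\theta$. Set
$$T=\Bigl\lfloor\frac{\theta\Delta}{2^{75}n^4\kappa^5\epsilon}\Bigr\rfloor,\qquad\lambda=\frac\epsilon{\epsilon_0},\qquad f(x)=\lambda F_T\bigl(x\sqrt{\rho/\lambda}\bigr),\qquad h=0.$$
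For large $C$ we have $T\ge2^{44}$. Since $\lambda T/\kappa\le\Delta$, Lemmas 5 and 7 give Assumption 1 and coercivity.

Under this rescaling, $(R,\epsilon)$-fixed points of $f$ correspond to $(1/\kappa,\epsilon_0)$-fixed points of $F_T$, and the proximal oracles correspond. Let the splitting oracle return the subgradient of least norm. As $h=0$, it is then simulated by the proximal oracle.

Fix the random seed and count the output as one more query. By Lemmas 8 and 11, an algorithm with at most $2^{-43}T\kappa^{(n-1)/2}$ calls succeeds with probability at most $1/4$ over the instance. Averaging over the seed gives one instance on which its success probability is at most $1/4$. Substituting the value of $T$ completes the proof. □

**Corollary 1** *Consider the worst-case number of proximal oracle calls needed to find an $(R,\epsilon)$-fixed point under Assumption 1, either deterministically or with probability $1/2$.*

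(i) *Fix $\kappa>1$. In the range of Theorem 2, this number equals $\kappa^{n/2}\Delta/\epsilon$ up to factors polynomial in $n$. If $n\ge50$ is also fixed, it is $\Theta(\Delta/\epsilon)$.*

(ii) *For a sequence $\kappa=\kappa_n\ge1$, it is bounded by a polynomial in $n$ and $\Delta/\epsilon$ if and only if $\kappa_n=1+O(n^{-1}\log n)$.*

*Proof* Part (i) and the sufficiency in (ii) follow from Theorems 1 and 2. If the condition in (ii) fails, replace $\kappa_n$ by $\min\{\kappa_n,2\}$, which can only make the task easier. Along a subsequence, $n(\kappa_n-1)/\log n\to\infty$ and $\theta\ge1/n$. Theorem 2 with $\Delta/\epsilon=32Cn^5$ then gives a superpolynomial bound. □

*Remark* 2 The hard functions are finite, weakly convex and coercive. They are therefore lower-$C^2$ [22, Theorem 10.33] and satisfy Assumption 2 of [1], with $\rho$ as a valid convexity threshold. Theorem 2 applies to every rule for choosing bundles, linearizations and convexification parameters in that method.

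## 5 Smooth functions

An upper curvature bound lowers the exponential base but leaves the threshold at $R=\rho$. For $\Lambda>0$, define
$$\frac1{\rho'}=\frac1\rho+\frac1\Lambda,\qquad\frac1{R'}=\frac1R+\frac1\Lambda,\qquad\kappa'=\frac{\rho'}{R'}=\frac{\rho(R+\Lambda)}{R(\rho+\Lambda)} .$$

**Theorem 3** *Restrict Assumption 1 to instances in which $h=0$, $f$ is differentiable and $\frac\Lambda2\|\cdot\|^2-f$ is convex, with $\Lambda$ known. Then the bounds of Theorems 1 and 2 hold for this class, with $\kappa'$ and $1-1/\kappa'$ replacing $\kappa$ and $\theta$ in both the bounds and the hypotheses.*

*Proof* For the upper bound, run Algorithm 1 with $\kappa'$ and $R'$ in Step 0, leaving (4) unchanged. Suppose that $w$ violates (2) at $x$. The curvature bound gives a paraboloid $\pi=v+\frac\Lambda2\|\cdot-w'\|^2$ with $\pi\ge F$ and $\pi(w)=F(w)$. Then $v\ge\inf F$, and
$$v+\frac{R'}2\|w'-x\|^2=e_R\pi(x)<F(x)-\epsilon,\qquad e_\rho F\le e_\rho\pi=v+\frac{\rho'}2\|\cdot-w'\|^2 .$$
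The proof of Theorem 1 now applies with $w',v,R',\rho'$ in place of $w,F(w),R,\rho$ in its estimates.

For the lower bound, let $H$ be the random instance of Theorem 2 for $(\rho',R')$, and put $F=e_\Lambda H$. As an envelope, $F$ has upper curvature at most $\Lambda$. The rescaled formula (5) reads
$$F(x)=\sup_y\Bigl\{e_{\rho'}H(y)-\frac\rho2\|x-y\|^2\Bigr\},$$
so $F$ is also $\rho$-weakly convex, and hence differentiable. Taking the envelope preserves coercivity and does not increase the Lipschitz constant or the initial gap.

For $\mu\ge\rho$, we have $e_\mu F=e_{\mu'}H$, where $1/\mu'=1/\mu+1/\Lambda$ and $\mu'\ge\rho'$. Thus Lemma 9 remains valid for the smoothed instances. An $(R,\epsilon)$-fixed point $x$ of $F$ satisfies
$$e_{\rho'}H(x)\le F(x)\le e_RF(x)+\epsilon=e_{R'}H(x)+\epsilon .$$
After rescaling, Lemma 5 turns this into the hypothesis of Lemma 8. The rest of the proof is unchanged. □

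For functions with a $\rho$-Lipschitz gradient, that is, for $\Lambda=\rho$, the exponential factor is therefore $((\rho+R)/(2R))^{n/2}$.

*Remark* 3 The two bounds in (3) differ by a factor $O(n^{17/2}\kappa^{11/2}/\theta)$. We have not determined these remaining polynomial factors, or the least dimension in which linear dependence on $\Delta/\epsilon$ is necessary. The absolute constants have not been optimized.

## References

1. Tang, C., Lv, J., Jian, J.: An alternating linearization bundle method for a class of nonconvex nonsmooth optimization problems. J. Inequal. Appl. (2018)
2. Kiwiel, K.C.: An alternating linearization bundle method for convex optimization and nonlinear multicommodity flow problems. Math. Program. **130**, 59–84 (2011)
3. Hare, W., Sagastizábal, C.: Computing proximal points of nonconvex functions. Math. Program. **116**, 221–258 (2009)
4. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. **20**, 2442–2473 (2010)
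5. Beck, A., Eldar, Y.C.: Sparsity constrained nonlinear optimization: optimality conditions and algorithms. SIAM J. Optim. **23**, 1480–1509 (2013)
6. Themelis, A., Stella, L., Patrinos, P.: Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. SIAM J. Optim. **28**, 2274–2303 (2018)
7. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019)
8. Liang, J., Monteiro, R.D.C., Zhang, H.: Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896
9. Liao, F.-Y., Zheng, Y.: A proximal descent method for minimizing weakly convex optimization. arXiv:2509.02804
10. Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246
11. Liu, K., Wu, Q.: Large initial gaps in weakly convex optimization. arXiv:2612.06342
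12. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
13. Aldous, D.: Minimization algorithms and random walk on the $d$-cube. Ann. Probab. **11**, 403–413 (1983)
14. Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. **3**, 60–80 (1993)
15. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Conference on Learning Theory (2020)
16. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157
17. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959
18. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252
19. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
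20. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii. Mathematika **48**, 63–105 (2001)
21. Chen, Y., Sun, Y., Yin, W.: Run-and-inspect method for nonconvex optimization and global optimality bounds for R-local minimizers. arXiv:1711.08172
22. Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer, Berlin (1998)
23. Rogers, C.A.: Covering a sphere with spheres. Mathematika **10**, 157–164 (1963)
24. Bubeck, S.: Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. **8**, 231–357 (2015)
25. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Isr. J. Math. **55**, 257–266 (1986)
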